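# Asymptotes of spectrahedra and the Frank and Wolfe theorem in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when quadratic functions attain their finite infima on a spectrahedron $F$. All convex quadratics do so if and only if the affine images of $F$ in the plane are closed. The recession cone is then polyhedral, which leads to a finite recursive test. All quadratics attain their finite infima on $F\times F$ if and only if the planar images of $F$ are Motzkin decomposable. For one linear matrix inequality with arbitrary linear side constraints, we list the linear parts for which the Frank and Wolfe theorem holds for every constant term. For any other linear part it fails for almost every strictly feasible constant term. We also characterize the closed convex sets on which Eaves' form of the theorem holds.

**Keywords.** Frank and Wolfe theorem · spectrahedron · asymptotes · Motzkin decomposition · barrier cone · hyperbolic programming

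## 1. Introduction

Frank and Wolfe [8] proved that a quadratic function with a finite infimum on a convex polyhedron has a minimizer there. Martínez-Legaz, Noll and Sosa [19] call a convex set with this property an *FW-set*. They call it a *qFW-set* if the property holds for the quadratics which are quasiconvex on it, and they ask for geometric, verifiable descriptions of both classes. They show that the qFW-sets are the closed convex sets without flat asymptotes in the sense of Klee [11], and they describe the FW-sets by means of quadric asymptotes.

These criteria range over all flats or all quadrics. They become explicit for the sum of a compact set and a closed convex cone. Such a set is FW exactly when the cone is polyhedral (Kummer [12] for sufficiency, [20] for necessity). Necessity rests on Mirkil's theorem [21] that a closed convex cone with closed planar projections is polyhedral.

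Polynomial constraints give further examples. Systems of convex polynomial inequalities define qFW-sets (Belousov and Klatte [3]). One convex quadratic inequality together with linear ones defines an FW-set, while two may fail to do so (Luo and Zhang [18]). Lee, Li and Pham [13] recently extended the positive result to one convex polynomial inequality. See Bertsekas and Tseng [4] for an approach through retractive sets, and Del Pia and Sommerfeld [5] for integer variables.

Here we consider spectrahedra, the feasible sets of semidefinite programming. They need not belong to any of these classes. They also include two of the main counterexamples in [19], the ice-cream cone and the product of two parabolic regions. The closedness of a given linear image of the semidefinite cone, and the weak infeasibility of a given system, are well understood [22, 16, 15]. We fix the feasible set and ask about all objectives at once. For a spectrahedron $F$ we prove the following.

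* $F$ is qFW if and only if its images in the plane are closed. If $F$ has a flat asymptote, it has one inherited from the ice-cream cone. If it has none, its recession cone is polyhedral (Theorem 1).
* $F\times F$ is FW if and only if the images of $F$ in the plane are Motzkin decomposable (Theorem 3). In that case the constraint $F$ may be imposed on any finite number of affine expressions, together with linear and compact convex constraints, without losing attainment.
* For a single matrix inequality with arbitrary linear side constraints, the Frank and Wolfe theorem holds for every constant term in exactly three cases. These are the cases of Frank and Wolfe, of Kummer, and of Luo and Zhang. Otherwise it fails for almost every strictly feasible constant term (Theorem 4).

In particular we decide the FW property of $F$ itself when its barrier cone is closed, and when $F$ is a product of two non-polyhedral spectrahedra. We do not decide it for every individual spectrahedron.

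Section 2 contains three lemmas on convex sets, and Section 3 treats flat asymptotes. Section 4 characterizes the closed convex sets which satisfy Eaves' version of the Frank and Wolfe theorem. Products are the subject of Section 5, and a single inequality that of Section 6. Section 7 extends the planar criteria to hyperbolic programming.

### Notations

We use the terminology of Rockafellar [25], and convex sets are understood to be nonempty. For a closed convex set $F$ we write $0^+F$ for the recession cone, $\sigma_F$ for the support function, and $b(F)=\operatorname{dom}\sigma_F$ for the barrier cone. The closure of $b(F)$ is the polar cone $(0^+F)^\circ$. A *planar shadow* of $F$ is its image under an affine map into $\mathbb R^2$. A set is *Motzkin decomposable* if it is the sum of a compact convex set and a closed convex cone.

The space of symmetric $m\times m$ matrices is $\mathbb S^m$. We write $X|_N$ for the restriction of the quadratic form $X$ to a subspace $N$, and $X^+$ for the pseudo-inverse.

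A flat $M$ is an *f-asymptote* of $F$ if $F\cap M=\emptyset$ and $\operatorname{dist}(F,M)=0$. We use the following facts about closed convex sets $F$ and linear subspaces $U$.

**(A)** The flat $y+U$ is an f-asymptote if and only if $y\in\overline{F+U}\setminus(F+U)$. Thus $F$ has no f-asymptotes if and only if all its affine images are closed. This is equivalent to the qFW property, and to attainment of finite infima by all convex quadratics [19], or by all convex polynomials [20]. FW-sets have no f-asymptotes, and their affine images are FW [19].

**(B)** Finite products and nonempty finite intersections of sets without f-asymptotes have no f-asymptotes [11, Theorem 4], [19].

**(C)** If $U\cap 0^+F$ lies in the lineality space of $F$, then $F+U$ is closed [25, Theorem 9.1].

## 2. Barrier cones

We first record that a non-polyhedral semialgebraic convex set is curved somewhere.

**Lemma 1.** *Let $C$ be a closed convex semialgebraic set which is not a polyhedron, and let $\sigma:C\to\mathbb R$ be semialgebraic. Then there is a $C^1$ curve $c:(-1,1)\to C$ with $v=c'(0)\ne0$ such that the line $c(0)+\mathbb Rv$ meets $C$ only in $c(0)$, and $\sigma\circ c$ is differentiable at $0$.*

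**Proof:** We work in the affine hull of $C$. By cell decomposition [6], the boundary of $C$ is a finite union of connected $C^2$ manifolds on each of which $\sigma$ is $C^1$. Those of codimension one are open in the boundary, and their union is dense in it.

If all of these had vanishing second fundamental form, the boundary would lie in finitely many supporting hyperplanes, and $C$ would be a polyhedron. So one of them has a point $p$ and a tangent vector $v$ with nonzero normal curvature. Then $p+\theta v\notin C$ for small $\theta\neq0$, and by convexity for all $\theta\ne0$. Any $C^1$ curve in this manifold with $c(0)=p$ and $c'(0)=v$ will do. □

**Lemma 2.** *Let $F$ be closed, convex and semialgebraic, without f-asymptotes. If $b(F)$ is closed, then it is polyhedral.*

**Proof:** Suppose not. Apply Lemma 1 to $C=b(F)$ and $\sigma=\sigma_F$, and put $p=c(0)$. If $\lambda p+\mu v\in b(F)$, then $p+\mu v/(\lambda+k)\in b(F)$ for large $k$, which forces $\mu=0$.

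The shadow $\{(p^Tx,v^Tx):x\in F\}$ therefore has its barrier cone in $\mathbb R\times\{0\}$. It is closed by (A), so it equals $I\times\mathbb R$ for a closed interval $I$ with upper end $\sigma_F(p)$. Hence for every $s\in\mathbb R$ there is $x\in F$ with $p^Tx=\sigma_F(p)$ and $v^Tx=s$.

The nonnegative function $\sigma_F(c(\theta))-c(\theta)^Tx$ vanishes at $\theta=0$, and so does its derivative. This gives $s=(\sigma_F\circ c)'(0)$ for every $s$, which is absurd. □

A barrier cone which is not closed can be detected in a plane.

**Lemma 3.** *Let $F$ be closed and convex, without f-asymptotes, and suppose $b(F)$ is not closed. Then there are $e\in0^+F$ and*
$$v\in 0^+(F+\mathbb Re)\setminus(0^+F+\mathbb Re).$$

**Proof:** Put $R=0^+F$ and choose $\xi\in R^\circ\setminus b(F)$. Let $e$ be a relative interior point of $R_0=R\cap\xi^\perp$, so that $R_0+\mathbb Re=\operatorname{span}R_0$. The set $G=F+\mathbb Re$ is closed, and its lineality space contains $\operatorname{span}R_0$.

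Suppose $0^+G=R+\mathbb Re$. Then $\xi$ is nonpositive on $0^+G$ and vanishes there only on the lineality space. Hence $\xi$ is bounded above on $G$, contrary to $\xi\notin b(F)$. □

## 3. f-asymptotes of spectrahedra

A *spectrahedron* is a set
$$F=\{x\in\mathbb R^n:\ \mathcal A(x)=A_0+A(x)\succeq0\},\tag{1}$$
where $A_0\in\mathbb S^m$ and $A:\mathbb R^n\to\mathbb S^m$ is linear. Its recession cone is $\{d:A(d)\succeq0\}$, and its lineality space is $\ker A$.

We call (1) *strictly feasible* if $\mathcal A(x)\succ0$ for some $x$. Every spectrahedron has such a description within its affine hull [23]. After a translation we may then assume $A_0\succ0$, and we do so in this section and in Section 5.

For a subspace $N\subset\mathbb R^m$ put $F_N=\{x:\mathcal A(x)|_N\succeq0\}$, with $F_{\{0\}}=\mathbb R^n$.

**Definition 1.** Let $d\in0^+F$ and $N=\ker A(d)$. We call $d$ *admissible* if
$$x\in F_N,\quad u\in N,\quad u^T\mathcal A(x)u=0\quad\Longrightarrow\quad\mathcal A(x)u=0.$$

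The next lemma is standard. Its repeated use is familiar from the analysis of weak infeasibility in [16, 15].

**Lemma 4.** *Let $E\succeq0$, $N=\ker E$ and $X\in\mathbb S^m$. Then $X+zE\succeq0$ for some $z$ if and only if $X|_N\succeq0$ and $Xu=0$ for every $u\in N$ with $u^TXu=0$.*

*In particular, for $d\in0^+F$ and $N=\ker A(d)$ the closure of $F+\mathbb Rd$ is $F_N$, and $F+\mathbb Rd$ is closed if and only if $d$ is admissible.*

**Proof:** Write
$$E=\begin{pmatrix}D&0\\0&0\end{pmatrix},\qquad X=\begin{pmatrix}H&B^T\\B&C\end{pmatrix},\qquad D\succ0.$$
By Schur complements, $X+zE\succeq0$ means $C\succeq0$, $\ker C\subset\ker B^T$ and $H+zD\succeq B^TC^+B$. The last inequality holds for large $z$, which proves the first assertion.

It follows that $F+\mathbb Rd$ lies in $F_N$ and contains its dense subset $\{x:\mathcal A(x)|_N\succ0\}$. It equals $F_N$ exactly when $d$ is admissible. □

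For $u,w\in\mathbb R^m$ consider the set
$$M_{u,w}=\{x:\ u^T\mathcal A(x)u=0,\ \ u^T\mathcal A(x)w=1\}.$$
It never meets $F$, and when nonempty it is a flat of codimension at most two. Under $x\mapsto(u\ w)^T\mathcal A(x)(u\ w)$ it is the preimage of an asymptote of the cone of positive semidefinite $2\times2$ matrices, which is the ice-cream cone.

**Lemma 5.** *If $F+U$ is not closed, then some $M_{u,w}$ contains an f-asymptote of $F$ whose direction space lies in $U$.*

**Proof:** We use induction on $m$. By (C) there is $d\in U\cap0^+F$ with $A(d)\ne0$. Put $N=\ker A(d)$. For $u\in N$ the set $M_{u,w}$ is invariant under translation by $\mathbb Rd$.

Suppose $d$ is not admissible. Then there are $y\in F_N$ and $u\in N$ with $u^T\mathcal A(y)u=0$ and $\mathcal A(y)u\ne0$. Choose $w$ with $u^T\mathcal A(y)w=1$. The line $y+\mathbb Rd$ lies in $M_{u,w}$, and it is an f-asymptote by Lemma 4.

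Suppose $d$ is admissible. Then $F_N+U=F+U$ is not closed, so $0<\dim N<m$. By induction, $F_N$ has an f-asymptote $M_0\subset M_{u,w}$ with $u,w\in N$ and with direction space in $U$. The flat $M_0+\mathbb Rd$ still lies in $M_{u,w}$, and its distance from $F$ is $\operatorname{dist}(F_N,M_0)=0$. □

**Theorem 1.** *For a spectrahedron (1) with $A_0\succ0$ the following are equivalent:*

(i) *$F$ is a qFW-set, that is, it has no f-asymptotes.*

(ii) *Every planar shadow of $F$ is closed.*

(iii) *No $M_{u,w}$ is an f-asymptote of $F$.*

(iv) *The cone $0^+F$ is generated by finitely many vectors $d_1,\dots,d_r$. For each $i$ with $A(d_i)\ne0$, the direction $d_i$ is admissible and $F_{N_i}$ has no f-asymptotes, where $N_i=\ker A(d_i)$.*

**Proof:** The implication (i) ⟹ (ii) is part of (A). If $M_{u,w}$ is an f-asymptote, the shadow of $F$ under $x\mapsto(u^T\mathcal A(x)u,\,u^T\mathcal A(x)w)$ misses its limit point $(0,1)$. This gives (ii) ⟹ (iii), and Lemma 5 gives (iii) ⟹ (i).

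Consider (i) ⟹ (iv). Put $R=0^+F$ and $L=\operatorname{span}R$, and let $d$ be a relative interior point of $R$. For $x\in R$ we have $0\preceq\varepsilon A(x)\preceq A(d)$ for small $\varepsilon>0$. Hence $A(x)$ annihilates $N=\ker A(d)$ for every $x\in L$.

Choose $c$ with $A_0\preceq cA(d)$ on $N^\perp$. For $x\in F\cap L$ we obtain $A(x+cd)\succeq0$, so
$$R\subset F\cap L\subset R-cd.$$
Thus $b(F\cap L)=R^\circ$ is closed. By (B) and Lemma 2 it is polyhedral, and then so is $R$. The remaining assertions of (iv) follow from Lemma 4, because all sets $F+\mathbb Rd_i+U$ are closed.

Consider (iv) ⟹ (i), and let $U$ be a subspace. By (C) we may assume that $U$ contains some $d\in R$ with $A(d)\ne0$. Write $d=\sum\lambda_jd_j$ with $\lambda_j\ge0$, and choose $i$ with $\lambda_i>0$ and $A(d_i)\neq0$. Then $-d_i\in R+U$. Consequently $F+U=F+\mathbb Rd_i+U=F_{N_i}+U$, and this set is closed. □

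**Remark 1.** Each $F_{N_i}$ is given by a smaller matrix inequality. Condition (iv) is therefore a finitely branching test of depth at most $m$.

**Corollary 1.** *Let $F\subset\mathbb R^n$ be a spectrahedron with nonempty interior. If $F$ has an f-asymptote of dimension $k$, it has one of every dimension $j$ with $k\le j\le n-2$. If it has none, $b(F)$ is a finite union of relative interiors of polyhedral cones.*

**Proof:** Every flat between the two flats of Lemma 5 is an f-asymptote. This proves the first assertion.

For the second, a vector $\xi\in b(F)$ either lies in $\operatorname{ri}(0^+F)^\circ\subset b(F)$, or it is orthogonal to some $d_i$ with $A(d_i)\ne0$. In the latter case it belongs to $b(F_{N_i})\subset b(F)$. Now use induction on $m$. □

**Example 3.1.** The set $\{(X,z):X^TX\preceq zI\}$ is given by $\left(\begin{smallmatrix}zI&X^T\\X&I\end{smallmatrix}\right)\succeq0$. It has one recession ray, for which $\mathcal A|_N=I$, so it is qFW. The set $\{(X,Z):X^TX\preceq Z\}$ with $Z\in\mathbb S^k$, $k\ge2$, is not qFW, because its recession cone is not polyhedral. □

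Neither the polyhedrality of $0^+F$ nor the planar criterion extends to general convex sets.

**Example 3.2.** The recession cone of $F=\{(x,z)\in\mathbb R^2\times\mathbb R_+:\|x\|\le z+\sqrt z\}$ is the ice-cream cone. We have $F+\mathbb Rd=\mathbb R^3$ for every nonzero $d\in0^+F$. By (C) there are no f-asymptotes. □

**Example 3.3.** Let $\Sigma\subset\mathbb R^2\times\{0\}$ be the sum of a segment and a disc, and let $C$ be the sum of $\Sigma$ and the unit ball of $\mathbb R^3$. On the top face of $C$ choose a point $p$ where a straight edge meets a circular arc. Then $p$ is an extreme point, yet every line through $p$ meets $C\setminus\{p\}$.

Put $C_k=\operatorname{conv}\{x\in C:\|x-p\|\ge1/k\}$. Let $F\subset\mathbb R^4$ be the epigraph over $C$ of the lower semicontinuous convex function
$$\sum_{k\ge1}\operatorname{dist}(x,C_k)/\operatorname{dist}(p,C_k).$$
This function is infinite only at $p$, so $\{p\}\times\mathbb R$ is an f-asymptote.

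A planar shadow which does not collapse the vertical direction is closed by (C). One which does is a planar shadow of $C\setminus\{p\}$, and it coincides with the corresponding compact shadow of $C$. □

## 4. Eaves sets

Eaves [7] showed that a quadratic function attains its infimum on a polyhedron as soon as it is bounded below on every half-line contained in it.

**Definition 2.** A closed convex set $F$ is an *Eaves set* if every quadratic function which is bounded below on each half-line in $F$ attains its infimum on $F$.

Eaves sets are clearly FW. Note that $b(F)$ is a polyhedral cone if and only if $F$ lies in a polyhedron with the same recession cone. For such sets the absence of f-asymptotes gives a substitute for a Motzkin decomposition.

**Lemma 6.** *Let $F$ be closed and convex, without f-asymptotes, and let $P\supset F$ be a polyhedron with $0^+P=0^+F=R$. Then every sequence in $F$ has a subsequence $x_k\in y_k+R$, where $y_k\in P$ and $y_k$ converges to a point of $F$.*

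**Proof:** Write $P=\{x:a_i^Tx\ge\beta_i,\ i=1,\dots,l\}$. Pass to a subsequence along which $a_i^Tx_k$ converges for $i$ in some index set $I$, and tends to $+\infty$ for $i\notin I$. Let $\pi$ be the orthogonal projection onto the span of the $a_i$ with $i\in I$.

The sequence $\pi x_k$ converges. Since $\pi(F)$ is closed, its limit is $\pi y$ for some $y\in F$. Put $\varepsilon_k=\pi(x_k-y)\to0$ and $r_k=x_k-y-\varepsilon_k$. Then $a_i^Tr_k=0$ for $i\in I$, and $a_i^Tr_k\to+\infty$ for $i\notin I$.

Fix one $r=r_{k_0}$ with $a_i^Tr>0$ for all $i\notin I$, and put $y_k=y+r+\varepsilon_k$. Then $r\in R$, so $y_k\to y+r\in F$. For $i\in I$ we have $a_i^Ty_k=a_i^Tx_k$, and for $i\notin I$ we have $a_i^T(y+r)>\beta_i$. Hence $y_k\in P$ for large $k$. Finally, $x_k-y_k=r_k-r\in R$ for large $k$. □

**Theorem 2.** *A closed convex set $F\subset\mathbb R^n$ is an Eaves set if and only if it has no f-asymptotes and $b(F)$ is a polyhedral cone.*

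**Proof:** Put $R=0^+F$.

1) Let $F$ be an Eaves set. It has no f-asymptotes by (A). Definition 2 applied to linear functions gives $b(F)=R^\circ$. By Mirkil's theorem it remains to show that $R+U$ is closed for every subspace $U$.

Suppose $v\in\overline{R+U}\setminus(R+U)$. Put $W=U+\mathbb Rv$, choose $\xi\in U^\perp$ with $\xi^Tv=1$, fix $x_0\in F$, and consider
$$q(x)=\operatorname{dist}(x,x_0+W)^2-\xi^Tx.$$
Along a direction $d\in R\setminus W$ this function tends to $+\infty$. For $d\in R\cap W$ we have $\xi^Td\le0$, since otherwise $v\in R+U$. So $q$ is bounded below on every half-line in $F$.

But $v$ is a recession direction of the closed set $F+U$. Hence $\xi$ is unbounded above on $F\cap(x_0+W)$, and $\inf_Fq=-\infty$. This is a contradiction.

2) Conversely, assume the two conditions, and let $q$ be a quadratic with Hessian $Q$ which is bounded below on the half-lines in $F$. We use the parametric lemma of [19, Section 4], [20, Section 4]: for a polyhedral cone $R$, the set where
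$$f(c)=\inf_{r\in R}\ \bigl(c^Tr+\tfrac12r^TQr\bigr)$$
is finite is empty or a polyhedral cone, and $f$ is continuous relative to this set. Consequently
$$\varphi(x)=\inf_{r\in R}q(x+r)=q(x)+f(\nabla q(x))$$
is finite exactly on a polyhedron $D$, and is continuous relative to $D$.

For $x\in F$ this infimum is attained, by Eaves' theorem on $x+R\subset F$. In particular $F\subset D$. Take a polyhedron containing $F$ with recession cone $R$, and let $P$ be its intersection with $D$. Then $F\subset P$ and $0^+P=R$.

Apply Lemma 6 to a minimizing sequence, and let $\bar y\in F$ be the limit of the $y_k$. We get
$$\inf_Fq=\lim q(x_k)\ge\lim\varphi(y_k)=\varphi(\bar y).$$
The value $\varphi(\bar y)$ is taken by $q$ on $\bar y+R\subset F$. □

**Corollary 2.** *Polyhedra and compact convex sets are Eaves sets. The class is stable under finite products, affine images, nonempty finite intersections and nonempty affine preimages.*

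**Proof:** Use (A) and (B). Containment in a polyhedron with the same recession cone is preserved by products, images and intersections. A preimage $T^{-1}(F)$ is a projection of $(\mathbb R^n\times F)\cap\operatorname{graph}T$. □

Theorem 2 goes beyond Kummer's theorem even for spectrahedra.

**Example 4.1.** Let $F\subset\mathbb R^3$ be given by
$$x^2\le y\le1,\qquad\begin{pmatrix}z&x&0\\x&y&x\\0&x&1+y\end{pmatrix}\succeq0.$$
For $(x,y)\ne(0,0)$ the matrix inequality reads $z\ge x^2(1+y)/(y+y^2-x^2)$. At the origin it reads $z\ge0$.

Thus $F$ projects onto the compact set $C=\{x^2\le y\le1\}$ and lies in $C\times\mathbb R_+$. By (C) and Theorem 2 it is an Eaves set. On $y=x^2$ the lower bound for $z$ is $1+x^{-2}$, which is unbounded. So $F$ is not Motzkin decomposable, nor is it retractive in the sense of [4]. □

## 5. Products of spectrahedra

The example of Luo and Zhang [18] pairs a parabola at infinity with a parabola near a finite point. We show that spectrahedra supply both ingredients, in the form of $2\times2$ inequalities which hold globally and are tight to second order.

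**Lemma 7.** *Let $S\succ0$, $E\succeq0$ and $V\in\mathbb S^m$. Suppose $V|_{\ker E}\succeq0$, but $V+zE\succeq0$ for no $z$. For $t\ge0$ put $\psi(t)=\min\{z:S+tV+zE\succeq0\}$. Then $\psi(t)=at^2+o(t^2)$ as $t\to\infty$ for some $a>0$, and there are $u,w\in\mathbb R^m$ with*
$$Eu=0,\qquad u^TVu=0,\qquad u^TSu=u^TVw=a,\qquad w^TEw=1.$$

**Proof:** The hypotheses imply that $E$ is nonzero and singular. After a congruence,
$$E=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad S=\begin{pmatrix}S_1&0\\0&I\end{pmatrix},\qquad V=\begin{pmatrix}H&B^T\\B&C\end{pmatrix},\qquad C\succeq0.$$
By Schur complements,
$$\psi(t)=\lambda_{\max}\bigl(t^2B^T(I+tC)^{-1}B-tH-S_1\bigr).$$
The matrix $(I+tC)^{-1}$ converges to the orthogonal projection $\Pi$ onto $\ker C$, and $\Pi B\ne0$ by Lemma 4. Hence $\psi(t)/t^2\to a=\lambda_{\max}(B^T\Pi B)>0$. With a corresponding unit eigenvector $w_1$, take $w=(w_1,0)$ and $u=(0,\Pi Bw_1)$. □

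**Theorem 3.** *For a spectrahedron $F$ the following are equivalent:*

(i) *$F\times F$ is an FW-set.*

(ii) *$F\times G$ is an FW-set for some non-polyhedral spectrahedron $G$.*

(iii) *Every planar shadow of $F$ is Motzkin decomposable.*

(iv) *$F$ has no f-asymptotes and $b(F)$ is closed.*

(v) *$F$ is an Eaves set.*

**Proof:** 1) Lemma 2 and Theorem 2 give (iv) ⟹ (v). Corollary 2 gives (v) ⟹ (i). For (i) ⟹ (ii) take $G=F$ if $F$ is not a polyhedron. Otherwise take a disc and use Corollary 2.

2) We prove (v) ⟹ (iii). A planar shadow $H$ is again an Eaves set. If it is bounded or contains a line, it is Motzkin decomposable.

Otherwise $0^+H$ is a ray or a pointed angle. Since $b(H)=(0^+H)^\circ$, the set $H$ lies in a smallest strip or angle whose two sides are parallel to the edges of $0^+H$. The lines carrying these sides are not asymptotes, so they touch $H$ at points $y_1,y_2$. Then $H$ contains $[y_1,y_2]+0^+H$, and the rest of $H$ is bounded. Hence $H$ is the sum of $0^+H$ and its intersection with a large disc.

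3) We prove (iii) ⟹ (iv). The shadows are closed, so there are no f-asymptotes by Theorem 1. Let $\xi\in\overline{b(F)}$ and $\eta\in\operatorname{ri}b(F)$. The barrier cone of the shadow under $x\mapsto(\xi^Tx,\eta^Tx)$ contains $(1,\mu)$ for all $\mu>0$. It is closed, because the shadow is Motzkin decomposable. So it contains $(1,0)$, which means $\xi\in b(F)$.

4) It remains to prove (ii) ⟹ (iv). As an affine image of an FW-set, $F$ has no f-asymptotes. Suppose $b(F)$ is not closed. We construct a quadratic on $F\times G$ which does not attain its infimum.

a) Take $e,v$ from Lemma 3. By Lemma 4 we have $F+\mathbb Re=F_N$ with $N=\ker A(e)$. Thus $S=A_0$, $E=A(e)$, $V=A(v)$ satisfy the hypotheses of Lemma 7. With its vectors $u,w$ define the affine functions
$$\alpha(x)=u^T\mathcal A(x)u,\qquad\beta(x)=u^T\mathcal A(x)w,\qquad\gamma(x)=w^T\mathcal A(x)w.$$
On $F$ they satisfy $\alpha,\gamma\ge0$ and $\beta^2\le\alpha\gamma$. At the points $x(t)=tv+\psi(t)e\in F$ we have
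$$\alpha=a,\qquad\beta=at+O(1),\qquad\gamma=at^2+o(t^2).\tag{2}$$

We claim that $\alpha>0$ on $F$. Given $x\in F$ and $t\ge0$, there is $z$ with $x+tv+ze\in F$. At this point the first two functions take the values $\alpha(x)$ and $\beta(x)+at$. If $\alpha(x)$ were zero, we would get $\beta(x)+at=0$ for all $t\ge0$, which is impossible.

b) Write $G=\{y:\tilde{\mathcal A}(y)=\tilde A_0+\tilde A(y)\succeq0\}$ with $\tilde A_0\succ0$. Lemma 1 gives a curve in $G$ through a point $y_0$ whose tangent line $y_0+\mathbb R\tilde v$ meets $G$ only in $y_0$. Now put $S=\tilde A_0$, $E=\tilde{\mathcal A}(y_0)$ and $V=\tilde A(\tilde v)$.

Differentiating along the curve shows $V|_{\ker E}=0$. If $V+zE\succeq0$ for some $z$, then $y_0+\tilde v/z\in G$ for all large $z$, which is excluded. So Lemma 7 applies again. It yields a function $\tilde\psi$ and, as in a), affine functions $\tilde\alpha,\tilde\beta,\tilde\gamma$ with $\tilde\alpha,\tilde\gamma\ge0$ and $\tilde\beta^2\le\tilde\alpha\tilde\gamma$ on $G$. Their values at $y_0$ are $0,0,1$.

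For large $t$ put
$$y(t)=\frac{t\tilde v+\tilde\psi(t)y_0}{1+\tilde\psi(t)},\qquad\text{so that}\qquad\tilde{\mathcal A}(y(t))=\frac{S+tV+\tilde\psi(t)E}{1+\tilde\psi(t)}\succeq0.$$
Then $y(t)\in G$ and $y(t)\to y_0$. At these points
$$t^2\tilde\alpha\to1,\qquad t\tilde\beta\to1,\qquad\tilde\gamma\to1.\tag{3}$$

c) Consider the quadratic function
$$q(x,y)=\alpha(x)\tilde\gamma(y)+\gamma(x)\tilde\alpha(y)-2\beta(x)\tilde\beta(y)+\|y-y_0\|^2.$$
On $F\times G$ the sum of the first three terms is nonnegative, because
$$2|\beta\tilde\beta|\le2\sqrt{\alpha\gamma\tilde\alpha\tilde\gamma}\le\alpha\tilde\gamma+\gamma\tilde\alpha.$$
A zero of $q$ would therefore have $y=y_0$. But $q(x,y_0)=\alpha(x)>0$, so $q>0$ on $F\times G$. On the other hand, (2) and (3) give $q(x(t),y(t))\to a+a-2a=0$. This contradicts (ii). □

**Corollary 3.** *A product of two non-polyhedral spectrahedra is FW if and only if all planar shadows of both factors are Motzkin decomposable.*

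*If spectrahedra $F_1,\dots,F_r$ satisfy the conditions of Theorem 3, then every nonempty set*
$$\{x\in P:\ T_0x\in C,\ \ T_ix\in F_i,\ i=1,\dots,r\}$$
*is FW, where $P$ is a polyhedron, $C$ is compact and convex, and the $T_i$ are affine.*

**Proof:** Combine Theorem 3 and Corollary 2. □

Convex sets with closed barrier cone are known as hyperbolic sets, see [9]. For spectrahedra of this kind the two classes of [19] coincide.

**Corollary 4.** *Let $F$ be a spectrahedron with closed barrier cone, for instance one with $A(d)\succ0$ for some $d$. Then $F$ is FW if and only if it is qFW, and if and only if its planar shadows are closed.*

**Proof:** Use Theorems 1 and 3. If $A(d)\succ0$, then $F+cd\subset0^+F$ for large $c$, so $b(F)=(0^+F)^\circ$. □

The same construction settles the corresponding question in degree three.

**Corollary 5.** *Let $F$ be a spectrahedron. All polynomials of degree at most three attain their finite infima on $F\times F$ if and only if $F$ is compact or a polyhedron.*

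**Proof:** For polyhedra this is the theorem of Andronov, Belousov and Shironin [1], and the compact case is clear.

Otherwise let $\ell$ be an affine function which takes all nonnegative values on $F$, and apply step b) above to $G=F$. The cubic
$$\tilde\alpha(y)\ell(x)^2-2\tilde\beta(y)\ell(x)+\tilde\gamma(y)+\|y-y_0\|^2$$
is positive on $F\times F$. By (3) it tends to $0$ when $\ell(x)=t$ and $y=y(t)$. □

## 6. One linear matrix inequality

The parabolic region shows that $F$ may be FW when $F\times F$ is not. Luo and Zhang [18] proved that this persists under arbitrary linear side constraints. We now determine how far their theorem extends to matrix inequalities.

Fix the linear part $A$ in (1), and let $\mathcal L\subset\mathbb S^m$ be its range. Write $F(A_0)$ for the spectrahedron with constant term $A_0$.

**Definition 3.** The space $\mathcal L$ is *elementary* if one of the following holds:

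(a) $\dim\mathcal L\le1$.

(b) $\mathcal L$ contains no nonzero positive semidefinite matrix.

(c) $\mathcal L\subset\{wy^T+yw^T:y\in\mathbb R^m\}$ for some $w\ne0$.

**Theorem 4.** *If $\mathcal L$ is elementary, then $F(A_0)\cap P$ is FW for every $A_0$ and every polyhedron $P$ for which it is nonempty.*

*If $\mathcal L$ is not elementary, then for Lebesgue almost every strictly feasible $A_0$ there is a polyhedron $P$ such that $F(A_0)\cap P$ is nonempty and not FW.*

**Proof:** 1) In case (a) the set $F(A_0)$ is a polyhedron. In case (b) it is the sum of a compact convex set and $\ker A$, so Corollary 2 applies.

In case (c) a congruence gives $\mathcal A(x)=\left(\begin{smallmatrix}\gamma(x)&h(x)^T\\h(x)&C_0\end{smallmatrix}\right)$, with $\gamma$ scalar and $C_0$ constant. Feasibility requires $C_0\succeq0$. The inequality then means
$$h(x)\in\operatorname{range}C_0,\qquad h(x)^TC_0^+h(x)\le\gamma(x).$$
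This is one convex quadratic inequality together with linear constraints, so [18, Theorem 2] applies.

2) Let $\mathcal L$ be non-elementary. For a vector $d$ with $0\ne A(d)\succeq0$ we apply a congruence, which preserves null sets, and write
$$A(d)=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad A(x)=\begin{pmatrix}S(x)&B(x)^T\\B(x)&C(x)\end{pmatrix},\qquad A_0=\begin{pmatrix}S_0&B_0^T\\B_0&C_0\end{pmatrix}.$$
The exceptional sets below are semialgebraic, so Fubini's theorem applies to them.

Suppose first that the linear map $C(\cdot)$ is nonzero for some such $d$. Fix $C_0$ such that $C_0+C(x)\succeq0$ is strictly feasible. Its solution set is not the whole space, so it has a boundary point $y$. There is then $u\ne0$ with $(C_0+C(y))u=0$.

Admissibility of $d$ requires $(B_0+B(y))^Tu=0$. Since $y$ and $u$ do not depend on $B_0$, this fails for almost every $B_0$. By Lemma 4, $F(A_0)$ has an f-asymptote for almost every strictly feasible $A_0$, and we take $P=\mathbb R^n$.

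3) Now suppose that $C(\cdot)=0$ for every such $d$, and fix one of them. Since (c) fails, $r\ge2$. Since (a) fails, there is $v$ with $A(v)\notin\mathbb RA(d)$.

We claim that $B=B(v)$ is nonzero. Otherwise $A(v)-\lambda_{\min}(S(v))A(d)$ would be a nonzero positive semidefinite element of $\mathcal L$. Its kernel would contain a vector at which the form $A(d)$ is positive, and this is excluded in the present case. The same argument excludes $r=m$.

Strict feasibility now means $C_0\succ0$. The point $tv+zd$ lies in $F(A_0)$ if and only if
$$z\ge\psi(t)=\lambda_{\max}(t^2H_2+tH_1+H_0),$$
where
$$H_2=B^TC_0^{-1}B,\qquad H_1=B_0^TC_0^{-1}B+B^TC_0^{-1}B_0-S(v),\qquad H_0=B_0^TC_0^{-1}B_0-S_0.$$

The linear map $Y\mapsto B^TYB$ is onto the symmetric matrices which annihilate $\ker B$. Hence for almost every $C_0\succ0$ the largest eigenvalue $\lambda_0>0$ of $H_2$ is simple. Let $w$ be a corresponding unit eigenvector.

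The function $\lambda(s)=\lambda_{\max}(H_2+sH_1+s^2H_0)$ is then analytic near $0$, say $\lambda(s)=\sum\lambda_js^j$. Therefore
$$\psi(t)=\lambda_0t^2+\lambda_1t+\lambda_2+\lambda_3t^{-1}+O(t^{-2})\qquad(t\to\pm\infty).\tag{4}$$

We show that $\lambda_3\neq0$ for almost every $(B_0,S_0)$. The unit eigenvector for $\lambda(s)$ is
$$w(s)=w+sg+O(s^2),\qquad g=(\lambda_0I-H_2)^+H_1w.$$
The vector $g$ is orthogonal to $w$, affine in $B_0$, and independent of $H_0$.

As $r\ge2$, there is a unit vector $w'\perp w$. Adding $\theta Bww'^T$ to $B_0$ adds $\theta\lambda_0w'$ to $H_1w$. So $g\ne0$ for almost every $B_0$.

The derivative of $\lambda(s)$ with respect to $H_0$ in a direction $\Delta$ is
$$s^2w(s)^T\Delta w(s)=s^2w^T\Delta w+2s^3w^T\Delta g+O(s^4).$$
Thus for $g\ne0$ the coefficient $\lambda_3$ is a nonconstant affine function of $H_0$. It is nonzero for almost every $S_0$.

Finally, let $P$ be the half-plane $\{tv+zd:\ t\operatorname{sign}\lambda_3\ge t_0\}$, with $t_0$ large. By (4) the quadratic $z-\lambda_0t^2-\lambda_1t-\lambda_2$ is positive on $F(A_0)\cap P$ and has infimum $0$ there. □

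The words "almost every" cannot be replaced by "every".

**Example 6.1.** Let $F\subset\mathbb R^2$ be given by
$$\begin{pmatrix}z&x&0\\x&1&1\\0&1&z+2\end{pmatrix}\succeq0,\qquad\text{that is,}\qquad z\ge0,\quad x^2\le z-1+\frac2{z+2}.$$
The linear part is not elementary. Nevertheless every nonempty intersection $F\cap P$ with a polyhedron is FW.

Indeed, let $q$ have a finite infimum on $F\cap P$. We may assume that a minimizing sequence $(x_k,z_k)$ has $z_k\to\infty$. Then $(0,1)\in0^+P$. Since $x_k^2\le z_k$, the function $q$ has the form $z\,s(x)+q_0(x)$, with $s$ affine and $s(x_k)$ bounded.

Raising $z_k$ by $2/(z_k+2)$ therefore gives another minimizing sequence. It lies in $\{x^2\le z-1\}\cap P\subset F\cap P$, and on this subset the infimum is attained by [18]. □

## 7. Hyperbolic programming

A homogeneous polynomial $p$ on $\mathbb R^n\times\mathbb R$ is *hyperbolic* with respect to $o=(0,1)$ if $p(o)=1$ and $a\mapsto p(ao-x)$ has only real zeros for every $x$. Its *hyperbolicity cone* $K$ consists of those $x$ for which the zeros are nonnegative. It is closed, convex and semialgebraic, and has $o$ in its interior.

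The set $F=\{x:(x,1)\in K\}$ is called *rigidly convex* [10]. We may multiply $p$ by the last coordinate, so that $0^+F\times\{0\}$ is a face of $K$. We use two published results.

**(D)** For any $x,e$ there are symmetric matrices $X,E$ with $p(ao+bx+ce)=\det(aI+bX+cE)$ [10, 14]. In particular, the sections of $F$ by planes through $0$ are spectrahedra.

**(E)** Every face $\Phi$ of a hyperbolicity cone $K$ is exposed [24]. Moreover, there is $\kappa$ with $\operatorname{dist}(x,\Phi)\le\kappa\operatorname{dist}(x,K)$ for all $x\in\operatorname{span}\Phi$ [17].

**Lemma 8.** *Let $e\in K$ and $T=\overline{K+\mathbb Re}$. Then $T$ is a hyperbolicity cone with respect to $o$. For every $y\in T\setminus(K+\mathbb Re)$ there is a linear map $\pi$ into $\mathbb R^2$ with $\pi e=0$ and $\pi y\notin\pi(K)$.*

**Proof:** The first assertion is the localization of Atiyah, Bott and Gårding [2], and we derive it from (D). Let $k$ be the multiplicity of the zero $a=0$ of $p(e+ao)$. Then $N=\ker E$ has dimension $k$.

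The limit $p_e(x)=\lim_{b\to0}b^{-k}p(e+bx)$ exists for every $x$, so it is a homogeneous polynomial. It satisfies $p_e(ao+x)=p_e(o)\det\bigl((aI+X)|_N\bigr)$ with $p_e(o)>0$. Thus $p_e/p_e(o)$ is hyperbolic, and $x$ belongs to its cone exactly when $X|_N\succeq0$. By Lemma 4 this holds for $x\in K+\mathbb Re$, and it implies $x+\varepsilon o\in K+\mathbb Re$ for all $\varepsilon>0$. So the cone is $T$.

For the second assertion let $\Psi$ be the face of $T$ with $y\in\operatorname{ri}\Psi$. Let $\alpha$ be a linear form exposing it, and put $\Phi=K\cap\ker\alpha$. This is a face of $K$ containing $e$.

For $x\in T\cap\operatorname{span}\Phi$ we have $\operatorname{dist}(e+bx,K)=o(b)$ as $b\downarrow0$. By (E) also $\operatorname{dist}(e+bx,\Phi)=o(b)$, so $x\in\overline{\Phi+\mathbb Re}$. (This is the tangential exposure of [26].)

Suppose $y\in\operatorname{span}\Phi$. Since $y\in\operatorname{ri}\Psi$, a neighborhood of $y$ in $\operatorname{span}\Phi$ lies in $T$, and therefore in $\overline{\Phi+\mathbb Re}$. This forces $y\in\Phi+\mathbb Re$, a contradiction. Hence some linear form $\beta$ vanishes on $\Phi$ and has $\beta(y)=1$. Take $\pi=(\alpha,\beta)$. □

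**Theorem 5.** *Let $F$ be rigidly convex.*

(a) *$F$ is qFW if and only if its planar shadows are closed. In that case $0^+F$ is polyhedral.*

(b) *Conditions* (iii), (iv) *and* (v) *of Theorem 3 are equivalent. They hold if and only if every nonempty intersection of $F\times F$ with an affine subspace is FW.*

**Proof:** (a) Suppose the planar shadows are closed. We show that every $F+U$ is closed, by induction on the codimension of the lineality space. By (C) we may assume that $U\cap0^+F$ contains a vector $d$ outside the lineality space.

Apply Lemma 8 with $e=(d,0)$. Since $o\in\operatorname{int}K$, the closure of $F+\mathbb Rd$ is the rigidly convex set $\{x:(x,1)\in T\}$. If one of its points did not belong to $F+\mathbb Rd$, the shadow of $F$ under $x\mapsto\pi(x,1)$ would not be closed. So $F+\mathbb Rd$ is rigidly convex, with a larger lineality space.

A planar shadow of $F+\mathbb Rd$ is either a planar shadow of $F$ or a cylinder over a one-dimensional image of $F$. It is therefore closed. By induction, $F+U=(F+\mathbb Rd)+U$ is closed. The converse is (A).

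Now let $F$ be qFW, and put $R=0^+F$ and $L=\operatorname{span}R$. For $x\in F\cap L$ we have $\operatorname{dist}((x,0),K)\le1$, so (E) gives $\operatorname{dist}(x,R)\le\kappa$. Hence $b(F\cap L)=R^\circ$, which is polyhedral by (B) and Lemma 2.

(b) The proofs of (iv) ⟹ (v) ⟹ (iii) ⟹ (iv) in Theorem 3 remain valid, with part (a) in place of Theorem 1. By Corollary 2 these conditions make all nonempty affine sections of $F\times F$ FW-sets.

Conversely, suppose all these sections are FW. Then $F$ has no f-asymptotes. Assume $b(F)$ is not closed, take $e,v$ from Lemma 3, and let $W$ be the plane they span. By (D), $F\cap W$ is a spectrahedron.

The coordinate along $v$ is unbounded above on $F\cap W$ and nonpositive on its recession cone. So the barrier cone of $F\cap W$ is not closed. By Theorem 3 the section $(F\times F)\cap(W\times W)$ is not FW, a contradiction. □
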